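# The memory horizon of spatially multiplexed quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum reservoirs of Chen, Nurdin and Yamamoto consist of non-interacting subsystems joined by a polynomial readout. They are universal when the readout degree is unrestricted. Here we fix the subsystem size $n$ and the degree $R$, allow arbitrarily many subsystems, and ask for the longest window of binary inputs on which every function can be approximated. We determine this horizon for large $n$, up to a factor $2^{o(n)}\ln(2R)$. With a linear readout it is $4^n$ for general dissipative subsystems and also for the unitary subclass, but only $2^n$ for the implementation based on non-demolition measurements. A quadratic readout raises the general horizon to $16^n$, and higher degrees contribute only a further factor $R$. For random targets, general subsystems and a linear readout, the optimal error jumps from 0 to 1 at window length $(1+o(1))16^n/4$. The main tool is a theorem on matrix products: pairwise products of entries of words in $D\times D$ matrices span all functions of words of length $D^{2-o(1)}$, although the entries themselves obey identities at length $O(D\log D)$. Our constructions do not bound the number of subsystems, the readout weights or the number of shots.

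## I. Introduction

Quantum reservoir computing processes a time series by driving a fixed quantum system and fitting a readout to its expectation values [1]. Since large coherent devices are scarce, it is common to drive many small ones with the same input and pool their outputs. This is called spatial multiplexing [2]. It also underlies several universality proofs for fading memory maps [3–5].

Chen, Nurdin and Yamamoto [5] introduced a multiplexed class suited to gate-model hardware. Each subsystem applies one of two channels, as selected by the input, and is occasionally reset. Their universality proof lets both the number of subsystems and the readout degree grow. Their experiments use a unitary subclass with a linear readout, and show a gain from multiplexing two five-qubit devices. They also propose a cheaper implementation based on quantum non-demolition (QND) measurements.

Here we ask how far multiplexing alone can take each of these three versions. Other known limitations of quantum reservoirs come from the input encoding [6] or from noise [7]. The one studied here is algebraic, and it persists for binary inputs, noiseless devices and exact expectation values.

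The closest earlier work concerns matrix product states. Werner [8] and Navascués and Vértesi [9] observed that the span of homogeneous matrix product states of bond dimension $D$ on $M$ sites is the orthogonal complement of the polynomial identities of $D\times D$ matrices. They bounded its dimension by counting monomials. See [10, 11] for the periodic case. The span is the whole space for $M<2D$, and the Amitsur–Levitzki theorem [12] makes it a proper subspace at $M=O(D\log D)$. The upper bounds on horizons below are translations of these facts. For the unitary subclass with a linear readout, they leave the horizon anywhere between about $2^n$ and $4^n$. A similar quadratic gap remains for nonlinear readouts.

We make two contributions. Firstly, we close these gaps in the exponent, by showing that products of two matrix entries span everything up to length $D^{2-o(1)}$. To our knowledge, no bound $D^{1+\eta}$ with $\eta>0$ was known. Secondly, we prove that for a binary alphabet the span of single entries passes from almost full to negligible dimension at $M=(1+o(1))D^2/4$. The same constant appears in the counting of multi-trace invariants, where Berenstein and Yan [13] derived it heuristically from the typical shape of a Young diagram. We give a proof, for the smaller space spanned by words.

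Sec. II defines the tasks and Sec. III the reservoirs. Sec. IV states the results for reservoirs, and Sec. V states the matrix theorems behind them. Sec. VI concludes. All proofs are in the Appendix. Throughout, $C$ denotes an absolute constant whose value may change.

## II. Temporal tasks with a finite window

We consider binary input sequences $u=\{u_l\}_{l\in\mathbb Z}$. The *window* of length $M$ at time $l$ is the word $w=w_1\cdots w_M$ with $w_j=1-u_{l-j+1}$. A function $g:\{0,1\}^M\to\mathbb R$ defines the target output $y_l=g(w)$. Delayed recall and parity checks are examples.

Each $g$ has a unique extension to inputs in $[0,1]$ that is affine in each input separately, and this extension has fading memory. A class of reservoirs that cannot approximate some $g$ is therefore not universal.

## III. Multiplexed quantum reservoirs

A quantum reservoir (QR) in the sense of [5] has $N$ non-interacting subsystems. Each evolves as

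$$
\rho_l=(1-\epsilon)\big(u_lT_0+(1-u_l)T_1\big)\rho_{l-1}+\epsilon\sigma, \tag{1}
$$

with its own channels $T_0,T_1$, density operator $\sigma$ and rate $\epsilon\in(0,1]$. The *features* are the single-qubit expectations $\langle Z^{(i)}\rangle_l$. The output $\overline y_l$ is a polynomial of degree at most $R$ in the features of all subsystems.

We give every subsystem $n$ qubits and write $d=2^n$. Smaller subsystems can be padded with idle qubits. We distinguish three classes.

* The general class $\mathsf G$ allows arbitrary completely positive trace-preserving (CPTP) maps $T_j$.
* The unitary subclass $\mathsf U$ has $T_j(\rho)=U_j\rho U_j^\dagger$ [5, Sec. IV A].
* The QND class $\mathsf Q$ has $T_j(\rho)=U_j\,\mathrm{diag}(\rho)\,U_j^\dagger$, where $\mathrm{diag}$ erases the off-diagonal entries. This is the dynamics obtained in [5, Appendix C].

Fix a class $\mathsf C$ and the numbers $n,R$, and leave $N$ and all other parameters free. We call $g$ *reachable* if, for each $\delta>0$, some such QR has $|g(w)-\overline y_l|<\delta$ for all binary input sequences and all $l$. The reachable targets form a linear space $\mathcal A_{\mathsf C}(n,R,M)$.

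**Definition 1 (Horizon and average error).** The horizon $H_{\mathsf C}(n,R)$ is the largest $M$ for which every $g:\{0,1\}^M\to\mathbb R$ is reachable. The average error is

$$
E_{\mathsf C}(n,R,M)=\mathbb E_g\ \inf_{\rm QR}\ \mathbb E_u\big(g(w)-\overline y_l\big)^2 ,
$$

where $g$ is a uniformly random $\pm1$-valued function and the inputs are independent fair bits.

The QR in the infimum may depend on $g$. The value $E=1$ is attained by the zero output.

When $R=1$, the output is affine in each input. The error on an input sequence in $[0,1]$ is then an average of errors on binary sequences. In that case reachability extends to all inputs in $[0,1]$, with $g$ extended as in Sec. II.

## IV. Limits of spatial multiplexing

**Theorem 1 (Horizons).** *There are absolute constants $C$ and $n_0$ such that the following hold for $n\ge n_0$, with $\omega_n=\exp(C\sqrt{n\ln n})$.*

*(a) For every $R\ge1$,*
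$$
R\,4^n/\omega_n\le H_{\mathsf U}(n,R)\le CR\ln(2R)\,4^n .
$$

*(b) For every $R\ge2$, the horizon $H_{\mathsf Q}(n,R)$ obeys the bounds in (a), and*
$$
R\,16^n/\omega_n\le H_{\mathsf G}(n,R)\le CR\ln(2R)\,16^n .
$$

*(c) For a linear readout,*
$$
2^n-2\le H_{\mathsf Q}(n,1)<(2n+2)2^n,\qquad 4^n-2\le H_{\mathsf G}(n,1)<(4n+2)4^n .
$$

*The upper bounds hold for all $n\ge1$. If $M$ exceeds an upper bound in (a) or (b), the corresponding average error is at least $1-2^{-M/2}$.*

Omitting factors $2^{o(n)}$ and $\ln(2R)$, the horizons are as follows.

| Class | $R=1$ | $R\ge2$ |
|---|---|---|
| General | $4^n$ | $R\,16^n$ |
| Unitary | $4^n$ | $R\,4^n$ |
| QND | $2^n$ | $R\,4^n$ |

The new part of Theorem 1 is the lower bounds in (a) and (b). The upper bounds show that the universality theorem of [5] fails once $n$ and $R$ are both bounded. Those for $\mathsf G$ apply to every input encoding, because two input values always select two channels.

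### A. The cost of the QND implementation

With a linear readout, the unitary subclass has the same horizon exponent as the general class. The QND implementation halves that exponent.

An explicit task shows the difference. List all $2^{n+1}$ binary words of length $n+1$. Let $g(w)=\operatorname{sgn}\pi$ if $w$ is their concatenation in the order $\pi$, and let $g(w)=0$ otherwise. Every linear-readout QND reservoir with $n$-qubit subsystems has worst-case error at least 1 on this task (Appendix A 3). By Theorem 1(a), unitary subsystems of only $n/2+O(\sqrt{n\ln n})$ qubits reach it with a linear readout.

### B. A sharp threshold for random targets

For the classes $\mathsf G$ and $\mathsf Q$, a linear readout continues to fit typical targets far beyond its horizon.

**Theorem 2 (Threshold).** *Let $M_c=16^n/4$ for $\mathsf C=\mathsf G$, and $M_c=4^n/4$ for $\mathsf C=\mathsf Q$. Fix $\eta\in(0,1)$. As $n\to\infty$, the error $E_{\mathsf C}(n,1,M)$ tends to 0 uniformly over $M\le(1-\eta)M_c$, and to 1 uniformly over $M\ge(1+\eta)M_c$.*

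## V. Realization by matrix products

Let $\Sigma$ be a finite alphabet. Given matrices $A_x$ for $x\in\Sigma$, write $A_w=A_{w_1}\cdots A_{w_M}$. Let $V_D(M)\subseteq\mathbb R^{\Sigma^M}$ be the span of the functions

$$
w\mapsto\alpha^{\top}A_w\beta,\qquad A_x\in\mathbb R^{D\times D},\quad \alpha,\beta\in\mathbb R^D .
$$

This space contains the constants and increases with $D$. Let $V_D(M)^R$ be the span of pointwise products of $R$ of its members.

**Theorem 3 (Products of two entries).** *For every finite alphabet and every $M\ge16$, we have $V_D(M)^2=\mathbb R^{\Sigma^M}$ whenever*
$$
D\ge\sqrt M\,\exp\big(C\sqrt{\ln M\,\ln\ln M}\big).
$$

**Theorem 4 (Single entries).** *Let $\Sigma=\{0,1\}$ and $\eta\in(0,1)$. There is $b_\eta>0$ such that, for all $M$ large enough in terms of $\eta$, the fraction $2^{-M}\dim V_D(M)$ is*

* *at least $1-\exp(-b_\eta\sqrt M/\ln M)$ if $M\le(1-\eta)D^2/4$;*
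* *at most $\exp(-b_\eta\sqrt M/\ln M)$ if $M\ge(1+\eta)D^2/4$.*

By monomial counting (Appendix A 3), $D$ of order $\sqrt M$ is necessary in Theorem 3 when $|\Sigma|\ge2$.

These theorems explain the table. A general subsystem multiplies matrices of size $4^n$, and a QND subsystem multiplies matrices of size $2^n$. A unitary subsystem also multiplies matrices of size $2^n$, but the Born rule already supplies a product of two entries.

To prove Theorem 3, we first use $\sqrt M$ dimensions to remove long periodic runs. A word without such runs can be cut up and reassembled into itself in only a few ways. Through the representation theory of the symmetric group, this forces its indicator function to lie close to $V_D$. Squaring these approximate indicators gives a diagonally dominant system.

## VI. Conclusion

We have found, up to subexponential factors in $n$ and a logarithm in $R$, the longest binary window on which multiplexed reservoirs of the form (1) can approximate every target. With a linear readout, unitary subsystems nearly square the horizon of their QND versions. A quadratic readout nearly squares the horizon of general subsystems, and further degrees help only about linearly.

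These results concern approximation with unrestricted resources, as does the universality theorem of [5]. It remains open what can be achieved near the horizon with bounded weights and shots. We also leave open whether the factors $\omega_n$ and $\ln(2R)$ are needed, and whether the unitary subclass has a sharp threshold.

## Appendix A: From reservoirs to matrix products

### 1. Closure properties

If a member of $V_D(M)$ depends polynomially on real parameters, then each coefficient of that polynomial lies in $V_D(M)$, by interpolation. Taking the matrix entries as parameters shows that the real and imaginary parts of entries of complex products $A_w$ also lie in $V_D(M)$.

**Lemma 1.** *If $f\in V_D(M)$ and $f'\in V_{D'}(M')$, then $ww'\mapsto f(w)f'(w')$ lies in $V_{D+D'}(M+M')$.*

*Proof.* It suffices to treat $f=\alpha^\top A_w\beta$ and $f'=\alpha'^\top A'_{w'}\beta'$, which are defined on words of every length. Use the matrices

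$$
\begin{pmatrix}sA_x&\beta\alpha'^\top A'_x\\0&A'_x\end{pmatrix}
$$

with boundary vectors $(\alpha,0)$ and $(\beta\alpha'^\top\beta',\beta')$. The value on a word is the sum of $s^{|w|}f(w)f'(w')$ over its factorizations $ww'$. Take the coefficient of $s^M$. ∎

### 2. The reachable targets

**Lemma 2.** *Omitting the argument $M$,*
$$
V_{d^2-1}^R\subseteq\mathcal A_{\mathsf G}\subseteq V_{d^2}^R,\qquad
V_{d/2}^{2R}\subseteq\mathcal A_{\mathsf U}\subseteq V_{d+1}^{2R},\qquad
V_{d-1}^R\subseteq\mathcal A_{\mathsf Q}\subseteq V_{d}^R .
$$
*Moreover, once the inputs before the window are fixed, the output of every QR in a class lies in the right-hand space for that class.*

*Proof.* Fix the earlier inputs, and hence $\rho_{l-M}$. Each step of Eq. (1) applies the real-linear map $X\mapsto(1-\epsilon)T_jX+\epsilon\operatorname{Tr}(X)\sigma$ on Hermitian matrices. Every feature therefore lies in $V_{d^2}$. For $\mathsf Q$ the diagonal evolves on its own, so the features lie in $V_d$.

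For $\mathsf U$, a feature is a linear combination of terms $\operatorname{Tr}(Z^{(i)}U_vXU_v^\dagger)$, where $v$ is a prefix of $w$ of fixed length and $X$ is $\sigma$ or $\rho_{l-M}$. By Lemma 1, the real and imaginary parts of the entries of $U_v$ lie in $V_{d+1}(M)$. So the feature lies in $V_{d+1}^2$. This proves the last assertion. The right-hand inclusions follow because finite-dimensional spaces are closed.

For the left-hand inclusions, expand a feature as

$$
\langle Z^{(i)}\rangle_l=\epsilon\sum_{m\ge0}(1-\epsilon)^mF_m,\qquad F_m=\operatorname{Tr}\big(Z^{(i)}T_{w_1}\cdots T_{w_m}\sigma\big),
$$

where $|F_m|\le1$. Let $\mathcal L$ be the uniform closure of the span of all features in the class. It contains $\sum_ms^mF_m$ for each $s\in[0,1)$. By induction it contains each $F_m$: subtract the earlier terms, divide by $s^m$ and let $s\to0$. Products of $R$ members of $\mathcal L$ are uniform limits of degree-$R$ outputs.

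It thus suffices to show that the span of the functions $F_M$ contains $V_{d^2-1}$, $V_{d/2}^2$ or $V_{d-1}$, respectively. Let $c=(c_w)$ be a real vector orthogonal to all $F_M$ of the class.

*Class $\mathsf G$.* Let $A_0,A_1$ be sufficiently small linear maps on the traceless Hermitian matrices. Extended by $T_j(I)=I$, they are CPTP, since the completely depolarizing channel has a positive definite Choi matrix. Take $\sigma=I/d+\beta$ with $\beta$ small and traceless. Then $\langle Z^{(1)},\sum_wc_wA_w\beta\rangle$ vanishes on an open set of $(A_0,A_1,\beta)$, and hence identically. Conjugating the $A_j$ replaces $Z^{(1)}$ by any nonzero vector. Thus $c\perp V_{d^2-1}$.

*Class $\mathsf Q$.* The diagonal of the state is multiplied by the doubly stochastic matrices $(|(U_j)_{ik}|^2)_{ik}$. The map $U\mapsto(|U_{ik}|^2)$, into the affine space of matrices with unit row and column sums, is a submersion at almost every unitary [14]. The restrictions of these matrices to the sum-zero vectors therefore fill an open set of $(d-1)\times(d-1)$ matrices. The previous argument gives $c\perp V_{d-1}$.

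*Class $\mathsf U$.* Choose a basis in which $Z^{(1)}=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. Take $U_j=A_j\oplus\overline{B_j}$ with $A_j,B_j$ unitary of size $d/2$. Let $\sigma$ have diagonal blocks $I/d$ and upper right block $\zeta\alpha\beta^\top$, for small $\zeta\in\mathbb C$. Then $F_M=2\operatorname{Re}\big[\zeta\,(B_w\beta)^\top A_w\alpha\big]$, so

$$
\sum_wc_w(B_w\beta)^\top A_w\alpha=0 .
$$

A holomorphic polynomial that vanishes on a product of unitary groups vanishes identically, so this holds for all complex $A_j,B_j$. Replacing $(A_j,\alpha)$ by $(GA_jG^{-1},G\alpha)$ inserts any invertible $G$ between the two factors. By linearity $G$ may have rank one. Thus $c\perp V_{d/2}^2$. ∎

Let $W_{\rm in}\subseteq W_{\rm out}$ be the two spaces given by Lemma 2 for a class. Then

$$
1-2^{-M}\dim W_{\rm out}\ \le\ E\ \le\ 1-2^{-M}\dim W_{\rm in}. \tag{A1}
$$

Indeed, a random sign vector $g$ has expected squared distance $2^M-\dim W$ from any subspace $W$. For the left inequality, condition on the inputs before the window. For the right one, approximate the projection of $g$ onto $W_{\rm in}$.

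### 3. Proofs of Theorems 1 and 2

We assume Theorems 3 and 4, which are proved below.

*Upper bounds in (a) and (b).* Counting monomials in the entries of $A_0,A_1$, as in [8, 9], gives

$$
\dim V_D(M)\le D^2\binom{M+2D^2}{2D^2}\le\big(2e(1+x)\big)^{2D^2},\qquad x=\frac{M}{2D^2}.
$$

Hence $\dim V_D(M)^R\le2^{M/2}$ whenever $x\ge2R\log_2(2e(1+x))$. This holds for $x\ge CR\ln(2R)$. Now apply Lemma 2 and Eq. (A1).

*Lower bounds in (a) and (b).* For large $D$, Theorem 3 shows that $V_D(M_0)^2$ is the full space for some

$$
M_0\ge D^2\exp\big(-C\sqrt{\ln D\ln\ln D}\big).
$$

Cut a window of length $jM_0$ into $j$ equal segments. By Lemma 1, a member of $V_D(M_0)$ applied to one segment lies in $V_{D+2}(jM_0)$. So $V_{D+2}(jM_0)^{2j}$ contains the indicator of every word.

For $\mathsf U$ take $D+2=d/2$ and $j=R$. For $\mathsf G$ and $\mathsf Q$ take $j=\lfloor R/2\rfloor$, with $D+2=d^2-1$ and $D+2=d-1$ respectively.

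*Part (c).* If $M<D$, the indicator of any word $w$ lies in $V_D(M)$. To see this, take $A_x=\sum_{i:w_i=x}|i-1\rangle\langle i|$ and read the $(0,M)$ entry. This gives the lower bounds.

The Amitsur–Levitzki theorem [12] states that $\sum_\pi\operatorname{sgn}(\pi)X_{\pi(1)}\cdots X_{\pi(2D)}=0$ for all $D\times D$ matrices. For $D$ a power of two, substitute the products along the $2D$ binary words of length $\log_2(2D)$. The resulting sign function $g$ is orthogonal to $V_D(2D\log_2(2D))$. Every $f$ in this space has $\sum_wg(w)(g(w)-f(w))=|\operatorname{supp}g|$, so $\max|g-f|\ge1$. Taking $D=d$ and $D=d^2$ proves the upper bounds and the claim in Sec. IV A.

*Theorem 2.* Let $D=d^2-1$ for $\mathsf G$ and $D=d-1$ for $\mathsf Q$. If $M<D$, then $E=0$. Otherwise $M\to\infty$ with $n$. Since $D^2/4$ and $(D+1)^2/4$ both equal $(1+o(1))M_c$, Eq. (A1) and Theorem 4 with $\eta/2$ give the result. ∎

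## Appendix B: Words in the group algebra

We use the correspondence of Razmyslov and Procesi between matrix identities and permutations [15], and include the short proof.

Consider words of length $L$, and put $m=L+1$. Let $S_m$ permute $\{0,\dots,L\}$, and take the permutations as an orthonormal basis of $\mathbb R[S_m]$. This algebra is an orthogonal sum of matrix blocks indexed by the partitions $\lambda$ of $m$. Let $J_D$ be the sum of the blocks for which $\lambda$ has more than $D$ rows. By Schur–Weyl duality, $J_D$ is the kernel of the action $\varrho$ of $\mathbb R[S_m]$ that permutes the factors of $(\mathbb R^D)^{\otimes m}$.

The *type* of a word is its list of letter counts. For each type, fix a word $o$ of that type and let

$$
\Gamma=\{h\in S_m:\ h(0)=0,\ o_{h(i)}=o_i\text{ for }1\le i\le L\}.
$$

The cycle $(0\ i_1\cdots i_L)$ *spells* the word $o_{i_1}\cdots o_{i_L}$. Conjugation by $\Gamma$ acts freely and transitively on the cycles that spell a given word $w$ of this type. Let $v_w$ be their sum divided by $|\Gamma|^{1/2}$. Within a type, the vectors $v_w$ are orthonormal and invariant under conjugation by $\Gamma$.

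**Lemma 3.** *A vector $c$ is orthogonal to $V_D(L)$ if and only if, for each type, the sum $v=\sum c_wv_w$ over words of that type lies in $J_D$.*

*Proof.* Orthogonality means that $\sum c_wA_w=0$ for all matrices. By rescaling the $A_x$, this holds if and only if it holds for each type separately. For one type, expanding in indices gives the Hilbert–Schmidt product

$$
\big\langle\varrho(v),\,Y\otimes A_{o_1}\otimes\cdots\otimes A_{o_L}\big\rangle=|\Gamma|^{1/2}\operatorname{Tr}\Big(Y\sum c_wA_w\Big).
$$

By polarization, the tensors on the left span the operators commuting with $\varrho(\Gamma)$. The operator $\varrho(v)$ is one of these. So all the products vanish exactly when $\varrho(v)=0$. ∎

## Appendix C: Products of two entries

Fix $M\ge16$ and put $a=\lceil\sqrt M\rceil+2$. A word is *$a$-free* if it has no factor $y^a$ with $y$ nonempty.

### 1. Rearranging a word into itself

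Let $w$ be $a$-free of length $L\le M$, and take $o=w$ in Appendix B. Let $\gamma(i)=i+1 \bmod m$. For $h\in\Gamma$ put $\tau_h=\gamma^{-1}h^{-1}\gamma h$. This permutation moves $x$ exactly when $h(x+1)\ne h(x)+1\pmod m$. It is trivial only when $h$ is trivial. Otherwise it moves at least three points, being even.

**Lemma 4.** *Let $k\ge3$. The number of $h\in\Gamma$ for which $\tau_h$ moves $k$ points and has $q$ nontrivial cycles is at most $k^{Ck^2}M^{(k+q)/2+1}$.*

*Proof.* Let $x_1<\dots<x_k$ be the moved points. They cut $\{1,\dots,L\}$ into the intervals

$$
I_0=(0,x_1],\qquad I_i=(x_i,x_{i+1}]\quad(1\le i<k),\qquad I_k=(x_k,L].
$$

The outer two may be empty. The map $h$ translates $I_i$ by an integer $t_i$, with $t_0=t_k=0$, and so reorders the inner intervals.

Fix the new order, for which there are at most $k!$ choices. Then $h$ is determined by the lengths $\ell=(|I_0|,\dots,|I_{k-1}|)$. Call $\ell$ *admissible* if it arises from one of the permutations being counted. We have $(t_0,\dots,t_{k-1})=\Omega\ell$, where the $k\times k$ matrix $\Omega$ has entries in $\{0,\pm1\}$ and depends only on the order.

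*Step 1: the rank of $\Omega$.* This calculation is familiar from interval exchanges [16]. Suppose that $I_j$ follows $I_i$ in the new order. Then $\tau_h(x_{i+1})=x_j$, and $x_{i+1}+t_i=x_j+t_j$ holds as an identity of linear forms in $\ell$. On $\ker\Omega$, the forms $x_1,\dots,x_k$ are therefore constant along each of the $q$ cycles. These forms determine $\ell$, so

$$
\operatorname{rank}\Omega\ge k-q. \tag{C1}
$$

*Step 2: long intervals have rigid translations.* For admissible $\ell,\ell'$ and $\Delta\ge1$, we claim that

$$
\|\ell-\ell'\|_\infty\le\Delta\ \text{ and }\ \ell_i\ge k(a+2)\Delta\quad\Longrightarrow\quad t_i=t_i'. \tag{C2}
$$

The endpoints of $I_i$ and $I_i'$ differ by at most $k\Delta$, so the two intervals share at least $ak\Delta$ consecutive positions. At each shared position $x$ we have $w_{x+t_i}=w_x=w_{x+t_i'}$. Also $|t_i-t_i'|\le k\Delta$. If this difference were nonzero, it would be a period of a factor at least $a$ times as long. That is impossible in an $a$-free word.

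*Step 3: counting digit by digit.* Let $B=6k\lceil M^{1/(2k)}\rceil$. Then $B^{2k}>M$ and $k(a+2)\le B^{k+1}$. Write each $\ell_i$ in base $B$, with digit positions $0,\dots,2k-1$. Fix the nested sets

$$
\mathcal S_j=\{i:\ell_i\ge B^j\},\qquad j\ge0,
$$

for which there are at most $(2k+1)^k$ choices. Let $\Omega_j$ be the submatrix of $\Omega$ with rows $\mathcal S_{j+k+2}$ and columns $\mathcal S_j$. Put $\phi_j=|\mathcal S_j|-\operatorname{rank}\Omega_j$.

Reveal the digits from the most significant position down. Suppose that two admissible vectors agree above position $j$, and have digit vectors $b,b'$ at position $j$. Both $b$ and $b'$ are supported on $\mathcal S_j$, and

$$
\ell-\ell'=B^j(b-b')+r,\qquad\|r\|_\infty<B^j .
$$

By (C2) with $\Delta=B^{j+1}$, the vector $\Omega(\ell-\ell')$ vanishes on $\mathcal S_{j+k+2}$. Hence the entries of $\Omega_j(b-b')$ are integers of absolute value less than $k$.

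Given the higher digits, $\Omega_jb$ thus takes at most $(2k)^k$ values. Given that value, $b$ is determined by $\phi_j$ of its coordinates. There are consequently at most $(2k)^kB^{\phi_j}$ choices at position $j$.

Deleting a row or a column lowers the rank by at most one. By (C1),

$$
\operatorname{rank}\Omega_j\ge(k-q)-(k-|\mathcal S_j|)-(k-|\mathcal S_{j+k+2}|).
$$

So $\phi_j\le k+q-|\mathcal S_{j+k+2}|$. Since $\phi_{j+k+2}\le|\mathcal S_{j+k+2}|$, we obtain

$$
\phi_j+\phi_{j+k+2}\le k+q\qquad(0\le j\le k-3).
$$

These pairs cover all but four positions. Therefore

$$
\sum_j\phi_j\le(k-2)(k+q)+4k\le k(k+q+2).
$$

The total count is at most $k!\,(2k+1)^k(2k)^{2k^2}B^{k(k+q+2)}$. The lemma follows from $B\le12kM^{1/(2k)}$ and $q\le k/2$. ∎

### 2. Indicators of $a$-free words

We control the number of rows through power sums of Jucys–Murphy elements. Okounkov [17] used such moments for the Plancherel measure.

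**Lemma 5.** *Let $P$ be the orthogonal projector onto $V_D(L)$, where $L\le M$. For every $a$-free word $w$ of length $L$ and every integer $p\ge2$,*
$$
1-P_{ww}\le p^{Cp^2}M^{p+2}/D^{2p}.
$$

*Proof.* The left side is the squared norm of the projection of the indicator of $w$ onto $V_D(L)^\perp$. By Lemma 3, it is at most the squared norm of the projection of $v_w$ onto $J_D$.

Let $X_i=\sum_{j<i}(j\ i)$ and $K=\sum_iX_i^{2p}$. By the theorem of Jucys and Murphy [18], $K$ is central and acts on block $\lambda$ as the scalar $\sum_{(i,j)\in\lambda}(j-i)^{2p}$. This is nonnegative, and it is at least $D^{2p}$ when $\lambda$ has more than $D$ rows. Write $K(\tau)$ for the coefficient of $\tau$ in $K$. Since $\gamma$ spells $w$,

$$
D^{2p}(1-P_{ww})\le\langle v_w,Kv_w\rangle=\sum_{h\in\Gamma}K(h\gamma h^{-1}\gamma^{-1})=\sum_{h\in\Gamma}K(\tau_h). \tag{C3}
$$

The last step holds because $\tau_h$ is conjugate to the inverse of $h\gamma h^{-1}\gamma^{-1}$.

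Suppose that $\tau$ moves $k$ points in $q$ nontrivial cycles. The number $K(\tau)$ counts factorizations $\tau=(j_1\ i)\cdots(j_{2p}\ i)$ with all $j_r<i$. Let such a factorization involve $s\le2p+1$ distinct points. Each transposition either joins two cycles or splits one. At least $s-1$ of them join, because the transpositions connect all $s$ points. On those points we start with $s$ cycles and end with $q+s-k$. Hence $2p\ge2(s-1)+q-k$, that is,

$$
s-k\le p+1-(k+q)/2 .
$$

Choosing the $s-k$ additional points and then the factorization gives

$$
K(\tau)\le(2p+1)^{2p+2}\,m^{\,p+1-(k+q)/2}.
$$

Moreover, $K(\tau)=0$ if $k>2p+1$ or if this exponent is negative.

Now use $m\le2M$, multiply by the count in Lemma 4, and sum over $k$ and $q$. The identity contributes one more term, with $k=q=0$. The right side of (C3) is then at most $p^{Cp^2}M^{p+2}$. ∎

### 3. Removing long powers

**Lemma 6.** *Let $D>\sqrt M$, and suppose that a nonzero vector is orthogonal to $V_D(M)^2$. Then, over some finite alphabet, a nonzero vector supported on $a$-free words is orthogonal to $V_{D'}(L)^2$, for some $L\le M$ and $D'\ge D-\sqrt M$.*

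*Proof.* We describe one reduction step. Let $c\ne0$ be orthogonal to $V_D(L)^2$, and suppose that a word in its support is not $a$-free.

Every primitive word has a cyclic rotation that is unbordered, meaning that no nonempty proper prefix is also a suffix. Its Lyndon rotation is one such [19]. So some word in the support contains $y^{a-1}$ with $y$ unbordered. Occurrences of $y$ cannot overlap. In any word they therefore group uniquely into disjoint maximal blocks $y^e$.

The *profile* of a word is the nonincreasing list of its block exponents $e\ge a-1$, padded with zeros. Let $(e_1,\dots,e_r)$ be the lexicographically largest profile in the support. It has the following property.

(∗) If a word in the support contains disjoint factors $y^{e_1},\dots,y^{e_r}$, then it has this profile, and these factors are exactly its blocks of exponent at least $a-1$.

To see this, consider the factors in order. Once the first $j-1$ are known to be whole blocks, the $j$-th lies in a different block. If that block were longer, the profile would be larger. An additional block of exponent at least $a-1$ would also make it larger.

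For a word $w$ with this profile, let $\Phi(w)$ be obtained by replacing each of these blocks $y^e$ with a new letter $z_e$. The map $\Phi$ is injective, and its images have a common length $L'$. Put $c'_{\Phi(w)}=c_w$, and let $c'$ vanish elsewhere. Then $c'\ne0$. We claim that $c'\perp V_{D-r|y|}(L')^2$.

Let $f'(w')=\alpha^\top A_{w'}\beta$ have dimension $D-r|y|$, and view it as a weighted automaton. Delete its edges that read the new letters, and make the following additions for each $j\le r$.

* Add a directed cycle of $|y|$ new states whose edges spell $y$ and have weight $s_j$. The new states have zero initial and final weights.
* Add edges from the old states to the head of the cycle's first edge. They read the first letter of $y$, and their weights form a vector $\xi_j$.
* Add edges from the tail of the cycle's last edge to the old states. They read the last letter of $y$, and their weights form a vector $\zeta_j$.

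The new automaton has $D$ states. An excursion through cycle $j$ reads a power $y^e$ and contributes the matrix $s_j^{e|y|-2}\xi_j\zeta_j^\top$.

Extract the part of its value that is linear in every $\xi_j$, and then the coefficient of $\prod_js_j^{e_j|y|-2}$. The result lies in $V_D(L)$. It is a sum over placements of disjoint factors $y^{e_1},\dots,y^{e_r}$ in the input word. Each term is the original matrix product with the $j$-th factor replaced by $\xi_j\zeta_j^\top$. By multilinearity, we may replace $\xi_j\zeta_j^\top$ with $A_{z_{e_j}}$ and remain in $V_D(L)$.

By (∗), the placements in a word of the support differ only by permuting equal exponents. After dividing by the number of these permutations, we obtain a function $f\in V_D(L)$. On the support of $c$, it equals $f'\circ\Phi$ at words with the chosen profile and vanishes at the others. The same construction applies to a second function $g'$, so

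$$
\sum_{w'}c'_{w'}f'(w')g'(w')=\sum_wc_wf(w)g(w)=0 .
$$

This proves the claim.

The step uses $r|y|$ dimensions and shortens the words by

$$
\sum_j(e_j|y|-1)\ge r|y|(a-2)\ge r|y|\sqrt M .
$$

Start from length $M$ and repeat until the support is $a$-free. The total shortening is less than $M$, so fewer than $\sqrt M$ dimensions are used. ∎

### 4. Proof of Theorem 3

Take $p=\lceil\sqrt{\ln M/\ln\ln M}\rceil\ge2$. Lemma 5 gives $P_{ww}>1/2$ for all $a$-free words of length at most $M$, over any finite alphabet, once the matrix size is at least

$$
D_0=2p^{Cp/2}M^{1/2+1/p}=\sqrt M\exp\big(O(\sqrt{\ln M\ln\ln M})\big).
$$

Let $D\ge D_0+\sqrt M$, and suppose that $V_D(M)^2$ is not the full space. Lemma 6 supplies a nonzero $c\perp V_{D'}(L)^2$, supported on $a$-free words, with $D'\ge D_0$. We finish by diagonal dominance of the entrywise square of a projector, a criterion also used in [20].

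Choose $w$ with $|c_w|$ maximal, and let $P$ project onto $V_{D'}(L)$. The function $w'\mapsto P_{ww'}$ lies in $V_{D'}(L)$, so $\sum_{w'}c_{w'}P_{ww'}^2=0$. Therefore

$$
P_{ww}^2\le\sum_{w'\ne w}P_{ww'}^2=P_{ww}-P_{ww}^2 .
$$

This gives $P_{ww}\le1/2$, a contradiction. ∎

## Appendix D: Proof of Theorem 4

Use Appendix B with $L=M$ and $\Sigma=\{0,1\}$. For a set $\Lambda$ of partitions of $m$, let $\nu(\Lambda)$ be the dimension of the $\Gamma$-invariant part of the blocks in $\Lambda$, summed over all types. Let $\Lambda_>$ consist of the partitions with more than $D$ rows, and let $\Lambda_\le$ be its complement.

By Lemma 3, $V_D(M)^\perp$ embeds in the invariants counted by $\nu(\Lambda_>)$. The quotient by $V_D(M)^\perp$ embeds in those counted by $\nu(\Lambda_\le)$. Hence

$$
2^M-\nu(\Lambda_>)\le\dim V_D(M)\le\nu(\Lambda_\le). \tag{D1}
$$

Conjugation on block $\lambda$ has character $\chi_\lambda^2$. A permutation in $S_M$ of cycle type $\mu$ fixes $2^{\operatorname{len}(\mu)}$ binary words. Averaging characters gives

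$$
\nu(\Lambda)=\sum_{\mu\vdash M}\frac{2^{\operatorname{len}(\mu)}}{z_\mu}\sum_{\lambda\in\Lambda}\chi_\lambda(\mu\cup1)^2 ,
$$

where $z_\mu$ is the order of the centralizer.

Suppose that $\mu$ moves $s$ points. Then $\operatorname{len}(\mu)\le M-s/2$, and

$$
\frac1{z_\mu}\sum_{\lambda\in\Lambda}\chi_\lambda(\mu\cup1)^2\le\min\{m,\ m^{s+1}\operatorname{Pl}(\Lambda)\},
$$

where $\operatorname{Pl}(\lambda)=(\dim\lambda)^2/m!$ is the Plancherel measure. The first bound follows from column orthogonality and $z_{\mu\cup1}\le mz_\mu$. The second follows from $|\chi_\lambda|\le\dim\lambda$ and $z_\mu\ge(M-s)!$.

The number of such $\mu$ is at most the number of partitions of $s$, which is at most $C2^{s/4}$. Splitting the sum at any integer $s_0\ge0$ yields

$$
2^{-M}\nu(\Lambda)\le C\big(m^{s_0+1}\operatorname{Pl}(\Lambda)+m\,2^{-s_0/4}\big). \tag{D2}
$$

By the Robinson–Schensted correspondence, the number of rows under $\operatorname{Pl}$ has the law of the longest increasing subsequence of a uniform permutation of $m$ points. For each $\eta'>0$ there is $b>0$ such that, for large $m$, this length differs from $2\sqrt m$ by at least $\eta'\sqrt m$ with probability at most $e^{-b\sqrt m}$ [21].

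So for large $M$, and some $b>0$ depending only on $\eta$, the following hold.

* If $M\le(1-\eta)D^2/4$, then $\operatorname{Pl}(\Lambda_>)\le e^{-b\sqrt m}$.
* If $M\ge(1+\eta)D^2/4$, then $\operatorname{Pl}(\Lambda_\le)\le e^{-b\sqrt m}$.

In either case take $s_0=\lfloor b\sqrt m/(2\ln m)\rfloor$. The right side of (D2) is then at most $\exp(-b_\eta\sqrt M/\ln M)$ for some $b_\eta>0$ and all large $M$. Substituting in (D1) proves the theorem. ∎
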